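# Linear inequalities for convex submodular functions of four variables are universal and undecidable, with an application to price risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm whose divisible outputs are substitutes has a convex and submodular profit function. We call *law* a linear inequality between profits at finitely many prices that every such firm satisfies. We show that with four or more goods, the compact rational affine sections of the cone of laws are exactly the compact sets cut out by a recursively enumerable family of rational linear inequalities. We also show that no algorithm decides whether a rational inequality is a law, even on one fixed finite list of prices and for smooth technologies. Hence no sound effective proof system derives all the laws. With two goods the question is decidable; the case of three goods is left open. As an application, with four goods it is undecidable whether all such firms prefer one finite price lottery to another.

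**Keywords:** substitutes, exchangeable functions, comparative statics, stochastic orders, undecidability.

**JEL Classification:** C61, C65, D21, D81.

## 1. Introduction

An assumption on technology is useful through the conclusions it yields when the technology is otherwise unknown. Consider a firm that produces a bundle $q\in\mathbb R^n$ at a convex cost $c(q)$. At prices $p$ it earns

$$G(p)=c^*(p)=\sup_q\{p^\top q-c(q)\}.$$

The function $G$ is convex, and its subgradients are the firm's supplies. The outputs are substitutes when $G$ is also submodular. Galichon, Hsieh, and Sylvestre (2023) characterized the corresponding costs, which they call *exchangeable*, and developed monotone comparative statics for them. We ask whether such a theory can be completed: can one describe everything that substitutability implies?

We restrict attention to linear inequalities between the profits earned at finitely many prices. Since a profit difference is an integral of supply, these also restrict average supplies along price paths. Two families hold by definition:

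$$\theta G(p)+(1-\theta)G(p')\ge G(\theta p+(1-\theta)p'),\qquad \theta\in[0,1],\tag{1.1}$$

$$G(p)+G(p')\ge G(p\wedge p')+G(p\vee p').\tag{1.2}$$

Others follow by addition. For instance,

$$G(3,0)+G(0,3)\ \ge\ G(0,0)+G(3,3)\ \ge\ G(1,1)+G(2,2).$$

The inequality between the outer terms follows from neither property alone.

For each property separately, this way of reasoning is complete. The inequalities valid for all convex functions are the nonnegative combinations of (1.1), as in Blackwell (1953) and Rothschild and Stiglitz (1970). Those valid for all submodular functions are the nonnegative combinations of (1.2); see Epstein and Tanny (1980) and Meyer and Strulovici (2015). In both cases a linear program decides validity. One would expect a similar result for the two properties together.

We show that there is none once there are four goods. Our main result describes the possible ranges of validity of an inequality whose coefficients are rational affine functions of some parameters. Such a range is an intersection of half-spaces that a computer can list, because one can list candidate counterexamples. For compact ranges we prove that this is the only restriction. The same construction shows that validity is undecidable. Some valid inequalities therefore cannot be derived from (1.1) and (1.2), and no sound effective list of further axioms closes the gap.

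These results concern the whole class of substitutes technologies. They do not condition on any observation, and they are unchanged if costs are required to be smooth and strongly convex. They depend on the step from the $M^\natural$-convex costs of discrete convex analysis to exchangeable costs: for the former, validity is still a linear program.

As an application, we consider the comparison of price risks, and of information about prices, by firms whose outputs are substitutes. With four goods, neither comparison has a decidable criterion.

**Notations.** We write $\mathcal S_n$ for the set of finite convex submodular functions on $\mathbb R^n$. By Galichon, Hsieh, and Sylvestre (2023, Theorem 3), these are exactly the finite conjugates of closed proper convex exchangeable costs. The unit vectors are $e_i$, we set $z^\pm=\max(\pm z,0)$, and $\mathbb N$ contains $0$. A set is *recursively enumerable* (r.e.) if an algorithm lists its elements. It is *co-r.e.-complete* if its complement is r.e. and every r.e. set reduces computably to that complement. Such a set is undecidable.

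## 2. Laws of substitutability

### 2.1. Self-similar restrictions

We begin with the idea. Restricting $G$ to a segment gives a convex function of one variable. Suppose that (1.2) is nearly an equality at the corners of a rectangle. Then the restrictions of $G$ to two opposite sides nearly differ by a constant. So a single linear expression in four values of $G$ controls a relation between two functions.

With four goods, similar expressions control the relations "$f_3$ is the sum of $f_1$ and $f_2$" and "$f_2$ is a magnified piece of $f_1$". Connecting these relations in loops gives self-similar equations. Finitely many values of $G$ then add up its curvature over infinitely many small intervals, with weights that we can prescribe. We will take the weights to be the values of a polynomial at integer points.

A law must hold for every $G$, including those that are far from satisfying the equations. We therefore need an error bound that is *linear* in $G$. We also need every exact solution of the equations to come from some $G$. The next theorem provides both.

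Fix an integer $b\ge2$, and let $\varphi_j(t)=(j+t)/b$ for $j=0,\dots,b-1$. For functions on $[0,1]$, write $f\equiv g$ if $f-g$ is affine. Let $\mathcal P$ be the space of continuous functions that are affine on each interval $\varphi_j([0,1])$. Let $\|f\|$ be the uniform distance from $f$ to $\mathcal P$. This is a seminorm, and $\|f\circ\varphi_j\|\le\|f\|$.

**Definition 1.** A *system* in unknown functions $f_1,\dots,f_N$ on $[0,1]$ is a finite list of equations
$$\sum_k c_k\,f_{i_k}\circ\psi_k\equiv0,\qquad c_k\in\mathbb Q,\quad \psi_k\in\{\mathrm{id},\varphi_0,\dots,\varphi_{b-1}\}.$$
The left-hand side is the *residual* of the equation.

**Definition 2.** A *form* on $\mathbb R^n$ is a finite sum $L(G)=\sum_t a_tG(p^t)$. It is *rational* if all $a_t$ and $p^t$ are rational. It is a *law* if $L(G)\ge0$ for every $G\in\mathcal S_n$.

**Theorem 1 (encoding).** *Given a system, one can compute rational affine maps $\gamma_1,\dots,\gamma_N:[0,1]\to\mathbb R^4$ and a rational law $V$ on $\mathbb R^4$ with the following properties.*

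1. *For every $G\in\mathcal S_4$, each residual $E$ of the functions $G\circ\gamma_i$ satisfies $\|E\|\le V(G)$.*
2. *For every solution $(f_i)$ made of Lipschitz convex functions, there is $G\in\mathcal S_4$ with $V(G)=0$ and $G\circ\gamma_i-f_i\in\mathcal P$ for all $i$.*

The proof is in appendix A.

### 2.2. Universality and undecidability

**Theorem 2 (universality).** *Let $n\ge4$ and let $K\subset\mathbb R^m$ be compact. The following statements are equivalent.*

1. *$K$ is the solution set of an r.e. family of inequalities $a_0+a_1\xi_1+\dots+a_m\xi_m\ge0$ with integer coefficients.*
2. *There are rational forms $L_0,\dots,L_m$ on $\mathbb R^n$ such that*
$$K=\{\xi\in\mathbb R^m:\ L_0+\xi_1L_1+\dots+\xi_mL_m\text{ is a law}\}.$$

**Example 1 (best constants).** Let $W\subset\mathbb N$ be r.e. and undecidable, and let $\alpha=1-\sum_{k\in W}4^{-k-1}$. The interval $[0,\alpha]$ satisfies (1). Hence $\alpha$ is the best constant in one rational inequality $L_0+\xi L_1\ge0$ for four substitute goods. No algorithm computes this constant to arbitrary precision.

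**Theorem 3 (undecidability).** *There is a finite set $Z$ of positive integer price vectors in $\mathbb R^4$ such that the set of rational laws supported on $Z$ is co-r.e.-complete.*

**Corollary 1 (incompleteness).** *Every r.e. set of rational laws on $\mathbb R^4$ omits some rational law supported on $Z$. In particular, some such law is not a finite nonnegative combination of instances of (1.1) and (1.2), even with arbitrary real auxiliary prices and weights.*

These three results are proved in appendix B. The construction uses profit functions with kinks, but the notion of law does not depend on allowing them.

**Proposition 1.** *Let $L$ be a form supported in a rational box $B\subset\mathbb R^n$. Then $L$ is a law if and only if it is nonnegative on either one of the following classes:*

1. *the $C^\infty$ functions whose Hessian is bounded, is uniformly positive definite, and has negative off-diagonal entries;*
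2. *the rational polynomials that are convex and submodular on $B$.*

*If $L$ vanishes on affine functions, one may also use:*

3. *the conjugates of closed convex exchangeable costs $c$ with $c(0)=0$ and domain of the form $[0,M]^n$.*

**Proposition 2.** *It is decidable whether a rational form on $\mathbb R^2$ is a law.*

Both propositions are proved in appendix C.

**Remark 2.1.** We do not settle the case of three goods. Also, theorem 3 concerns exact validity; it makes no claim about tests that allow a tolerance.

## 3. An application to price risk

### 3.1. Comparing lotteries

A *lottery* is a finitely supported probability distribution over prices. A firm that produces after seeing the price values the lottery $\lambda$ at $\mathbb E_\lambda G$. Since $G$ is convex, every firm likes mean-preserving spreads, an observation going back to Oi (1961). Since $G$ is submodular, a firm with substitutes also likes prices to move in opposite directions.

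**Definition 3.** We write $\lambda\succeq\lambda'$ if $\mathbb E_\lambda G\ge\mathbb E_{\lambda'}G$ for every $G\in\mathcal S_n$.

**Corollary 2.** *Let $\lambda_0$ be the uniform lottery on the set $Z\subset\mathbb R^4$ of theorem 3. It is undecidable whether a rational lottery $\lambda$ on $Z$ with the same mean as $\lambda_0$ satisfies $\lambda\succeq\lambda_0$.*

*Proof.* Every law vanishes on affine functions, and this condition can be checked. Let $L$ be a rational form on $Z$ that satisfies it, viewed as a signed measure. For a small rational $\eta>0$, the measure $\lambda=\lambda_0+\eta L$ is a lottery with the same mean as $\lambda_0$. It satisfies $\lambda\succeq\lambda_0$ exactly when $L$ is a law. ∎

### 3.2. Investment, information and matching

Corollary 2 has three further readings.

*Investment.* In the spirit of Hartman (1972), let the firm build a mass $k$ of plants, at cost $k^2/2$, before prices are known. Each plant has a cost function from class 3 of proposition 1, so $G\ge0$ and the optimal choice is $k=\mathbb E_\lambda G$. Whether moving from $\lambda_0$ to $\lambda$ weakly raises every such firm's investment is a question of monotone comparative statics. It is undecidable.

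*Information.* Let the firm produce after seeing a signal but before seeing the price. Its expected profit is then $G$ evaluated at the posterior mean. Translate $Z$ so that it lies inside a rational simplex of positive prices, and take the five vertices as states. Choose the prior that has the mean of $\lambda_0$. Reading barycentric coordinates as posteriors turns each lottery of corollary 2 into a finite rational experiment. So with five states and four goods, it is undecidable whether an experiment is worth at least as much as a fixed one to every firm with substitutes.

*Matching.* In the aggregate deferred acceptance model of Galichon, Hsieh, and Sylvestre (2023), each side of the market has a submodular welfare function of the utilities $U_{xy}$. The functions in class 3 of proposition 1 are welfare functions in their sense. With two types on each side, it is therefore undecidable whether all submodular welfare functions rank one rational lottery over $U$ weakly above another.

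### 3.3. Links with the literature

Stochastic orders generated by elementary transfers are studied by Müller and Scarsini (2012), Müller (2013), and Meyer and Strulovici (2015). Duality describes such an order as the *closure* of the cone generated by the transfers. For the convex order and the supermodular order on finite lotteries, the closure can be dropped. Corollary 1 shows that for $\succeq$ it cannot be dropped, nor replaced by any effective family of additional transfers.

Chen and Li (2024) and Galichon, Hsieh, and Sylvestre (2023) enlarge the class of $M^\natural$-convex costs by allowing goods to be exchanged at rates other than one for one. The conjugate of an $M^\natural$-convex cost is $L^\natural$-convex. Its restriction to a cubic grid in a box is discretely $L^\natural$-convex, and every such discrete function extends to the box (Murota 2003, chapters 7 and 8). The validity of a rational form on that class is thus a finite linear program. Our construction uses unequal exchange rates to implement the maps $\varphi_j$.

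The closest results in spirit come from other fields. Hatami and Norine (2011) prove that linear inequalities between graph homomorphism densities are undecidable. Hochman and Meyerovitch (2010) characterize the entropies of multidimensional shifts of finite type by a computability condition, as theorem 2 does for ranges of validity.

Three ingredients of our proof have precedents. Encoding Hilbert's tenth problem in the coefficients of a rational series is classical (Salomaa and Soittola 1978). So is the correspondence between such series and self-similar functions (Culik and Karhumäki 1994). The negative terms in formula (A.2) below play the role of the negative bids in product-mix auctions (Baldwin, Goldberg, Klemperer, and Lock 2024). The new step is theorem 1.

## Appendix A. Proof of the encoding theorem

We turn the system into a network and lay the network out in the space of the first three prices. We then define $V$ and prove part 1. Finally we construct the function $G$ of part 2.

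### A.1. Networks

A *network* consists of gates and links. A gate $v$ has three *ports* $(v,i)$, where $i\in\{1,2,3\}$ is the *color* of the port. Each port carries a function $f_{v,i}$ on $[0,1]$ and belongs to at most one link. There are three kinds of relation.

- A *copy gate* requires $f_{v,1}\equiv f_{v,2}\equiv f_{v,3}$.
- A *sum gate* requires $f_{v,1}+f_{v,2}\equiv f_{v,3}$.
- A *link* between $(v,i)$ and $(v',j)$, with maps $\psi,\psi'\in\{\mathrm{id},\varphi_0,\dots,\varphi_{b-1}\}$, requires $f_{v,i}\circ\psi\equiv f_{v',j}\circ\psi'$.

Given a system, clear denominators and write each equation as an equality between two sums of terms $f_i\circ\psi$, with repetitions. By adding the same terms to both sides, we may assume that each side has at least two terms. Represent each unknown by a chain of copy gates, with one free port for each of its occurrences. Compute each side by a chain of sum gates, whose inputs are linked to those ports with the appropriate maps. Then link the outputs of the two sides.

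Next, insert a new copy gate in the middle of every link, with identity maps at the new ports. If the old ends have colors $i$ and $j$, attach them to new ports of colors $i'\ne i$ and $j'\notin\{i',j\}$. Now *the two ends of each link lie on different gates and have different colors, and at least one of them lies on a copy gate.*

Designate one port in the chain of each unknown. A Lipschitz convex solution of the system extends to a Lipschitz convex solution of the network. Conversely, suppose that the network relations hold with errors at most $\varepsilon$ in $\|\cdot\|$. Then the designated functions have residuals at most $C\varepsilon$, with $C$ computable. It therefore suffices to prove theorem 1 for networks.

### A.2. Layout

Write prices as $(x,z)\in\mathbb R^3\times\mathbb R$. Give each port $(v,i)$ a *port window* $[a_{v,i},a_{v,i}+1]$ on the $x_i$-axis. Give each link a *spare window* of length one, on the axis of the color that neither of its ends uses. On each axis, choose these windows pairwise disjoint with integer endpoints. Place the spare windows leftmost, then the windows of copy gates, then those of sum gates.

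A link has three *link windows*, one of each color. One is its spare window. The other two are the intervals $a_{v,i}+\psi([0,1])$ at its ends.

The *coordinate* of a bounded interval is the continuous function that is $0$ to its left, $1$ to its right, and affine on it. We denote by $u_1,u_2,u_3$ the coordinates of a gate's windows, and by $y_1,y_2,y_3$ those of a link's windows. The *cube* of a gate or link is the product of its three windows. For a port, we define
$$\gamma_{v,i}(t)=(a_v+te_i,\,0).$$

A copy gate has one *block*, $A=\{1,2,3\}$. A sum gate has two blocks, $\{1,3\}$ and $\{2,3\}$. The order of the windows gives the following property.

**(★)** *Suppose that a link has an end at $(v,i)$, and that $A$ is a block of $v$ containing $i$. Then for some $l\in A\setminus\{i\}$, the link's window of color $l$ lies strictly to the left of the window of $(v,l)$.*

Indeed, if $A$ contains the spare color, take that color for $l$. Otherwise $v$ is a sum gate and $A=\{i,j\}$, where $j$ is the color of the other end. That end lies on a copy gate, so $l=j$ works.

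### A.3. Tests, and proof of part 1

We use two kinds of law, which we call *tests*.

*Rectangle test.* For vectors $d,d'\ge0$ with disjoint supports, this is
$$G(a+d)+G(a+d')-G(a)-G(a+d+d').$$
It is nonnegative and additive under subdivision of the rectangle. Hence it bounds the same expression on every subrectangle.

*Simplex test.* For a triangle, this is the average of $G$ at the vertices minus its value at the barycenter. If it is at most $\varepsilon$, then $G$ is within $3\varepsilon$ of its affine interpolant on the triangle. To see this, note that the interpolant minus $G$ is concave and nonnegative there. For any point $p$ of the triangle, the barycenter equals $\frac13p+\frac23p'$ for another point $p'$ of the triangle.

Let $a,d,d'\in\mathbb R^3$, where $d,d'\ge0$ have disjoint supports. Consider the triangle $\{a+td+sd':0\le s\le t\le1\}$, and put $t_j=j/b$. Its *triangle tests* are:

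- at $z=-1$, the simplex tests on the sets $\{t_j\le s\le t\le t_{j+1}\}$;
- at $z=-1$, the rectangle tests on the sets $\{t_{j+1}\le t\le1,\ t_j\le s\le t_{j+1}\}$;
- the rectangle test on the product of the edge $\{t=1\}$ with $-1\le z\le0$.

If instead $d,d'\le0$, we use the same tests with $z=1$ in place of $z=-1$.

**Lemma 1.** *If $G\in\mathcal S_4$ and all these tests are at most $\varepsilon$, then*
$$\big\|\,t\mapsto G(a+td+td',0)-G(a+td,0)\,\big\|\le(7b+1)\varepsilon.$$

*Proof.* The map $G\mapsto G(-\,\cdot)$ preserves $\mathcal S_4$, so we may assume $d,d'\ge0$. Let
$$J_z(t,s)=G(a+td+sd',z)-G(a+td,z).$$
By submodularity,
$$J_0(1,t)\le J_0(t,t)\le J_{-1}(t,t).\tag{A.1}$$

Let $\omega\in\mathcal P$ vanish at $0$ and have, on $[t_j,t_{j+1}]$, the slope in $s$ of the affine interpolant on the $j$-th small triangle. Inside that triangle, increments of $G(\cdot,-1)$ in $s$ agree with those of $\omega$ up to $6\varepsilon$. The rectangle test extends this to $t\ge t_{j+1}$, with error $7\varepsilon$. Summing over $j$ gives
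$$|J_{-1}(t,s)-\omega(s)|\le7b\varepsilon\qquad\text{for all }s\le t.$$
The last test gives $|J_0(1,s)-J_{-1}(1,s)|\le\varepsilon$. So both outer terms of (A.1) are within $(7b+1)\varepsilon$ of $\omega(t)$. ∎

We now list the tests for the network. Let $\varepsilon(G)$ be their sum. For functions of $t$, write $\approx$ when their difference has seminorm at most a computable constant times $\varepsilon(G)$. Within a cube we use its coordinates, and $G[\cdot]$ denotes the value at $z=0$.

*Copy gate.* Use the rectangle tests at $z=0$ on the three faces $u_j=0$. Also use the triangle tests for $(a,d,d')=(e_k,e_i,e_j)$, for every permutation $(i,j,k)$. These give
$$G[te_i]\approx G[e_k+te_i]\approx G[e_k+te_i+te_j].$$
The last expression is symmetric in $i$ and $j$, so $G[te_i]\approx G[te_j]$.

*Sum gate.* Use the rectangle test at $z=0$ on the face $u_3=0$. Also use the triangle tests for $(0,e_1+e_2,e_3)$, $(0,e_2+e_3,e_1)$ and $(0,e_3,e_2)$. These give
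$$G[t,0,0]+G[0,t,0]\approx G[t,t,0]\approx G[t,t,t]\approx G[0,t,t]\approx G[0,0,t].$$

*Link.* Do the following for each end $(v,i)$, with map $\psi$. Let $j$ be the color of the other end and $k$ the spare color. In the link's cube, use the triangle tests for $(e_i+e_j,-e_i,-e_j)$. After the change of variable $t\mapsto1-t$, they give
$$G[te_i+e_j]\approx G[te_i+te_j].$$

Next, draw a path in the $(x_j,x_k)$-plane. It starts at the corner $y_j=1$, $y_k=0$ of the link's cube. It first moves $x_k$ to $a_{v,k}$, and then moves $x_j$ to $a_{v,j}$. For each of the two legs, use the rectangle test at $z=0$ on its product with the link's window of color $i$. These two tests give
$$G(\gamma_{v,i}(\psi(t)))\approx G[te_i+e_j].$$
Both ends are thus compared with the same function $G[te_i+te_j]$, which yields the link relation.

All the network relations therefore hold up to a computable multiple of $\varepsilon(G)$. Taking for $V$ a large enough integer multiple of $\varepsilon$ proves part 1.

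### A.4. A function of three prices

Fix a Lipschitz convex solution of the network. By adding affine functions, choose convex functions as follows.

- For the block of a copy gate $v$, choose a nondecreasing $g_A\equiv f_{v,1}$.
- For the block $A=\{j,3\}$ of a sum gate $v$, choose a nondecreasing $g_A\equiv f_{v,j}$.
- For a link $\ell$ with an end $(v,i)$ and map $\psi$, choose a nonincreasing $h_\ell\equiv f_{v,i}\circ\psi$.

At every port we then have $\sum_{A\ni i}g_A\equiv f_{v,i}$. For a block $A$ and a link $\ell$, set
$$B_A[g]=\sum_{i\in A}g(u_i)-g\big(\min_{i\in A}u_i\big),\qquad C_\ell[h]=\sum_{i=1}^3h(y_i)-h\big(\max_iy_i\big).$$
Define
$$H=\sum_AB_A[g_A]+\sum_\ell\Big(h_\ell(y_k)-h_\ell\big(\max_iy_i\big)\Big).\tag{A.2}$$
Here $A$ runs over the blocks of all gates, and $k$ is the spare color of $\ell$.

On each axis, *mark* the points $a_{v,i}+j/b$ for $0\le j\le b$, together with the endpoints of the spare windows. The marks cut the axis into *cells*. A *chamber* is a product of three cells, one from each axis.

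**Lemma 2.** *$H$ is bounded, Lipschitz, submodular, and convex on each chamber.*

*Proof.* The first two properties are clear. The nonseparable terms are $\max_{i\in A}(-g_A(u_i))$ and $\max_i(-h_\ell(y_i))$. Each is a maximum of functions of one variable that are monotone in the same direction, so it is submodular.

For convexity we use the following consequence of (★).

**(★★)** *Suppose that $x_i$ is interior to a link window at the port $(v,i)$. Then $y_i$ cannot be maximal for that link while $u_i$ is minimal in a block of $v$.*

Otherwise the color $l$ of (★) would satisfy both $y_l\le y_i<1$ and $u_l\ge u_i>0$, contrary to the order of the two windows.

Fix a point interior to a chamber. At this point, select an index with minimal $u_i$ in each block, and an index with maximal $y_i$ in each link. Each selection turns (A.2) into a separable function, and $H$ is locally the maximum of these functions.

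Consider the part of such a function that depends on $x_i$. On a spare window it is $h_\ell(y_i)$ or zero. On a port window, (★★) leaves two possibilities: a partial sum of the $g_A(u_i)$, or the affine function $\sum_{A\ni i}g_A(u_i)-h_\ell(y_i)$. Elsewhere it is constant. All of these are convex, so $H$ is convex on the chamber. ∎

We also need the form of $H$ on the cubes. On a gate's cube, every spare coordinate equals $1$, so the link terms vanish. Thus
$$H=\sum_{A\text{ of this gate}}B_A[g_A]+\text{constant}\qquad\text{on a gate's cube.}\tag{A.3}$$

Let $\Lambda$ be a continuous separable function with the following slopes. On each link window at a port, it has the slope of $\sum_{A\ni i}g_A(u_i)-h_\ell(y_i)$. Elsewhere its slope is zero. On a link's cube, (★) shows that every block containing an end of the link has minimum $0$. Thus
$$H-\Lambda=C_\ell[h_\ell]+\text{constant}\qquad\text{on the cube of }\ell.\tag{A.4}$$

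### A.5. The fourth price

As $z$ moves from $0$ to $\pm1$, we deform $H$ into a piecewise affine function. We add curvature along the way to preserve convexity.

Let $t_I$ be the coordinate of a bounded cell $I$. For $m=1,2$, define
$$U_m^-=\sum_AB_A[t^m]+\sum_{I\text{ in no port window}}t_I^m,$$
$$U_m^+=\sum_\ell C_\ell[(1-t)^m]+\sum_{I\text{ in no link window}}(1-t_I)^m.$$
These functions are bounded, Lipschitz and submodular. They are convex on each chamber, because $B_A[g]=\max_{i\in A}\sum_{j\in A\setminus\{i\}}g(u_j)$ for nondecreasing $g$, and similarly for $C_\ell[h]$ with $h$ nonincreasing. Off finitely many planes, they are locally separable polynomials.

Put $H^-=H$ and $H^+=H-\Lambda$.

**Lemma 3.** *There is $\rho>0$ such that for each sign, each $i$ and almost every $x$, one of the following holds:*

- *$i$ is idle, meaning $\partial_iH^\pm=\partial_iU_1^\pm=\partial_iU_2^\pm=0$;*
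- *$i$ is active, meaning $\mp\partial_iU_1^\pm\ge\rho$ and $\partial_i^2U_2^\pm\ge\rho$.*

*Proof.* If $x_i$ lies in an unbounded cell, then $i$ is idle for both signs.

For the sign $-$, suppose that $x_i$ lies in a port window and that $u_i$ is the smallest coordinate in every block of that gate containing $i$. Then the block terms do not depend on $x_i$ locally. By (★★), neither do the link terms. So $i$ is idle.

For the sign $+$, suppose that $x_i$ lies in a link window and that $y_i$ is the largest coordinate of that link. Then $U_1^+$ and $U_2^+$ do not depend on $x_i$ locally. By (★★) and the definition of $\Lambda$, neither does $H-\Lambda$. So $i$ is idle.

In every other case without ties, $U_m^-$ depends on $x_i$ through one or two terms $t^m$, and $U_m^+$ through one term $(1-t)^m$. Here $t$ is the coordinate of an interval containing $x_i$. So $i$ is active. ∎

On $[0,1]$, let $\beta(s)=3s^2-2s^3$ and $\chi(s)=s^2(1-s)^2$. Extend both as constants for $s\ge1$. Define
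$$G_0(x,z)=H+\sum_\pm\Big(\beta(z^\pm)\,(\kappa_1U_1^\pm-H^\pm)+\chi(z^\pm)\,U_2^\pm\Big)+\kappa_2z^2,$$
$$G=G_0+\kappa_3S,\qquad S(x)=\sum_{i=1}^3\ \sum_{\mu\text{ marked on axis }i}|x_i-\mu|.$$

**Lemma 4.** *If $\kappa_1,\kappa_2,\kappa_3$ are chosen large enough, in that order, then $G\in\mathcal S_4$.*

*Proof.* For fixed $z$, the function $G_0$ is a constant plus a nonnegative combination of $H$, $\Lambda$ and the $U_m^\pm$. It is therefore submodular in $x$ and convex on each chamber.

The coefficients $\beta(z^\pm)$ and $\chi(z^\pm)$ are $C^{1,1}$ in $z$. For $s=|z|\le1$, with $\pm$ the sign of $z$,
$$\partial_z\partial_iG_0=\pm\,s(1-s)\Big(6(\kappa_1\partial_iU_1^\pm-\partial_iH^\pm)+2(1-2s)\,\partial_iU_2^\pm\Big).$$
This derivative is zero for $|z|>1$, and also when $i$ is idle. When $i$ is active, it is nonpositive once $\kappa_1$ is large. Hence $G_0$ and $G$ are submodular.

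Fix $\kappa_1$. Consider the distributional Hessian of $G_0$ on the product of an open chamber with $\mathbb R$. For some constant $C$ independent of $\kappa_2$, it has three properties.

- Its $x$-block dominates the diagonal matrix with entries $\rho\chi(|z|)$ for active $i$ and $0$ for idle $i$.
- Its mixed entries vanish for idle $i$, and are at most $C\sqrt{\chi(|z|)}$ in absolute value otherwise.
- Its $zz$-entry is at least $2\kappa_2-C$.

Completing squares shows that it is positive semidefinite when $2\kappa_2\ge C+3C^2/\rho$. So $G_0$ is convex on each such product.

Finally, let $\kappa_3$ bound all the $|\partial_iG_0|$. Take a point $p$ on exactly one marked hyperplane $x_i=\mu$. Write a direction as $d=\bar d+d_ie_i$, with $\bar d$ parallel to the hyperplane. Since $G_0$ is convex within the hyperplane near $p$,
$$G_0'(p;d)+G_0'(p;-d)\ \ge\ G_0'(p;\bar d)+G_0'(p;-\bar d)-2\kappa_3|d_i|\ \ge\ -2\kappa_3|d_i|.$$
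The term $\kappa_3S$ adds $2\kappa_3|d_i|$ to this sum. So $G$ is convex along every line that crosses the marked hyperplanes one at a time. By continuity, $G$ is convex. ∎

### A.6. Proof of part 2

At $z=0$ we have $G=H+\kappa_3S$. By (A.3), $G\circ\gamma_{v,i}-f_{v,i}\in\mathcal P$ for every port. It remains to check that every test vanishes.

*Faces of gates.* On each tested face, every block of the gate has minimum $0$. By (A.3), $G$ is separable there.

*Paths of links.* Along the path we have $y_j=1$ or $y_k=1$, so the link's maximum is constantly $1$. Let $A$ be a block of $v$ containing $i$. If $k\in A$, then $u_k=0$ along the path. If $k\notin A$, then $A=\{i,j\}$, and $u_j=0$ along the path by (★). So on the two rectangles, $G$ is a function of $x_i$ plus a function of the other prices.

*Triangles of gates.* The order of $u_1,u_2,u_3$ is fixed on each triangle, so $U_1^-$ is affine on it. At $z=-1$ we have $G=\kappa_1U_1^-+\kappa_3S+\kappa_2$. The function $S$ is separable and is affine on each small triangle. So the tests at $z=-1$ vanish.

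On the edge $\{t=1\}$, the varying coordinate is minimal in every block containing it. Hence $H$, $U_1^-$ and $U_2^-$ are constant on that edge. For $-1\le z\le0$, the function $G$ there equals $\kappa_3S$ plus a function of $z$. So the last test vanishes too.

*Triangles of links.* On the triangle we have $0=y_k\le y_i\le y_j$, so $U_1^+$ and $\Lambda$ are affine on it. At $z=1$ we have $G=\kappa_1U_1^++\Lambda+\kappa_3S+\kappa_2$, and the tests at $z=1$ vanish as before.

The edge $\{t=1\}$ is the set $y_i=y_k=0$. On it, $H-\Lambda$ is constant by (A.4), and so are $U_1^+$ and $U_2^+$. For $0\le z\le1$, the function $G$ there equals $\Lambda+\kappa_3S$ plus a function of $z$. So the last test vanishes.

Therefore $V(G)=0$, which completes the proof of theorem 1. ∎

## Appendix B. Proof of universality and undecidability

We use two classical results.

- *Davis–Putnam–Robinson–Matiyasevich* (Matiyasevich 1993). For every r.e. set $W\subset\mathbb N^k$ there is an integer polynomial $P$ such that $w\in W$ if and only if $P(w,\nu)=0$ for some vector $\nu$ of natural numbers.
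- *Tarski (1951).* The first-order theory of the ordered field of real numbers is decidable.

For a polynomial $\pi$, let $|\pi|$ be the sum of the absolute values of its coefficients.

**Proposition 3.** *Fix $r,D\ge1$. There are a rational law $V$ on $\mathbb R^4$ and a linear map $\pi\mapsto M_\pi$, from real polynomials of degree at most $D$ in $r$ variables to forms on $\mathbb R^4$, with the following properties. The form $M_\pi$ is rational for each monomial $\pi$, and:*

1. *if $\pi\ge0$ on $\mathbb N^r$, then $M_\pi+\theta V$ is a law for every $\theta\ge8|\pi|$;*
2. *otherwise, $M_\pi+\theta V$ is not a law for any $\theta$.*

*Proof.* Take $b=r+1$, and set
$$\Delta f=f(0)-2f\big(\tfrac1{2b}\big)+f\big(\tfrac1b\big).$$
Then $\Delta$ vanishes on $\mathcal P$, satisfies $|\Delta f|\le4\|f\|$, and is nonnegative on convex functions.

For a word $w=j_1\cdots j_k$ in the letters $1,\dots,r$, let $\varphi_w=\varphi_{j_1}\circ\dots\circ\varphi_{j_k}$. Let $\nu(w)\in\mathbb N^r$ count the occurrences of each letter, and put $T_w\pi=\pi(\cdot+\nu(w))$. For a single letter, $|T_j\pi|\le2^D|\pi|$. With $\delta=1/(r2^{D+1})$, we get
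$$\sum_{|w|=k}\delta^k|T_w\pi|\le2^{-k}|\pi|.\tag{B.1}$$

Consider the system with an unknown $f$ and two unknowns $F_\pi^+,F_\pi^-$ for each monomial $\pi$ of degree at most $D$. Write $F_\pi=F_\pi^+-F_\pi^-$, and extend this notation linearly in $\pi$. The equations, one for each monomial, are
$$E_\pi:=F_\pi-\pi(0)f-\delta\sum_{j=1}^rF_{T_j\pi}\circ\varphi_j\equiv0.\tag{B.2}$$
Apply theorem 1 to this system. Given $G$, substitute for each unknown the restriction of $G$ to its segment, and define $M_\pi(G)=\Delta F_\pi$.

Let $G\in\mathcal S_4$. Then $f$ is convex, and $\|E_\pi\|\le|\pi|V(G)$ for all $\pi$. Iterating the definition of $E_\pi$ gives, for every $k$,
$$F_\pi=\sum_{|w|<k}\delta^{|w|}\big(\pi(\nu(w))f+E_{T_w\pi}\big)\circ\varphi_w+\delta^k\sum_{|w|=k}F_{T_w\pi}\circ\varphi_w.$$
Apply $\Delta$ and let $k\to\infty$. By (B.1), the last sum tends to zero and the series converge absolutely. We obtain
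$$\Big|M_\pi(G)-\sum_w\delta^{|w|}\,\pi(\nu(w))\,\Delta(f\circ\varphi_w)\Big|\le8|\pi|\,V(G).$$
Each $\Delta(f\circ\varphi_w)$ is nonnegative, so (1) follows.

For (2), choose a word $w_0$ with $\pi(\nu(w_0))<0$, and let
$$f(t)=\big(t-\varphi_{w_0}(\tfrac1{2b})\big)^+.$$
The function $f\circ\varphi_w$ is affine unless $w$ is a prefix of $w_0$. Moreover, $\Delta(f\circ\varphi_w)$ is positive for $w=w_0$ and zero for every other word. For each monomial $\sigma$, put
$$F_\sigma=\sum_{w\text{ prefix of }w_0}\delta^{|w|}\,\sigma(\nu(w))\,f\circ\varphi_w.$$
These functions are Lipschitz and convex, and they solve (B.2) with $F_\sigma^+=F_\sigma$ and $F_\sigma^-=0$. Part 2 of theorem 1 gives $G\in\mathcal S_4$ with $V(G)=0$ and
$$M_\pi(G)=\delta^{|w_0|}\,\pi(\nu(w_0))\,\Delta(f\circ\varphi_{w_0})<0.\qquad∎$$

*Proof of theorem 2.* **(2) ⟹ (1).** Take a rational box containing the supports of the forms. By Tarski's theorem, one can list the rational polynomials $G$ that are convex and submodular on it. By proposition 1, $K$ is the solution set of the corresponding rational inequalities $L_0(G)+\sum_i\xi_iL_i(G)\ge0$.

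**(1) ⟹ (2).** A form on $\mathbb R^4\times\{0\}$ is a law on $\mathbb R^n$ exactly when it is a law on $\mathbb R^4$, so we may take $n=4$. Let $\mathcal A\subset\mathbb Z^{m+1}$ be the r.e. family of coefficient vectors. Choose an integer $R\ge1$ with $K\subset[-R,R]^m$.

There is an integer polynomial $P$ such that, for $\alpha,\alpha'\in\mathbb N^{m+1}$, we have $\alpha-\alpha'\in\mathcal A$ exactly when $P(\alpha,\alpha',\nu)=0$ for some $\nu$. Define a polynomial in $(\alpha,\alpha',\nu)$, depending affinely on $\xi$, by
$$\pi_\xi=(\alpha_0-\alpha_0')+\sum_{i=1}^m\xi_i(\alpha_i-\alpha_i')+R\,P^2\sum_{i=0}^m(\alpha_i+\alpha_i').$$

Let $\xi\in K$, and evaluate $\pi_\xi$ at natural numbers. Where $P=0$, the value is the left-hand side of one of the defining inequalities, so it is nonnegative. Where $P\neq0$, we have $P^2\ge1$, and the last term dominates the others. So $\pi_\xi\ge0$.

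If $\xi\notin K$, some defining inequality fails, and $\pi_\xi$ is negative at a zero of $P$.

Choose an integer $\theta\ge8\max_{\xi\in[-R,R]^m}|\pi_\xi|$. By proposition 3, the form $M_{\pi_\xi}+\theta V$ is a law exactly when $\xi\in K$. ∎

*Proof of theorem 3.* By proposition 1, the rational forms that are not laws can be listed, by searching for a polynomial counterexample.

Conversely, let $W\subset\mathbb N$ be a complete r.e. set, with polynomial $P(k,\nu)$. The polynomial $\pi_k=P(k,\cdot)^2-1$ is nonnegative on $\mathbb N^r$ exactly when $k\notin W$. The number of variables is fixed, and the degree is bounded independently of $k$. Hence the forms
$$L_k=M_{\pi_k}+8|\pi_k|V$$
are computable from $k$ and are supported in one finite rational set. By proposition 3, $L_k$ is a law exactly when $k\notin W$. A dilation and a translation of prices preserve $\mathcal S_4$ and make that set positive and integral. ∎

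*Proof of corollary 1.* If the rational laws on $Z$ could be listed, they would be decidable, since their complement can be listed. This contradicts theorem 3.

For each $N$, the statement that a given rational form is a nonnegative combination of $N$ instances of (1.1) and (1.2) is a first-order sentence over the reals. By Tarski's theorem, the rational forms that have such a derivation for some $N$ make up an r.e. set of laws. The first claim applies to this set. ∎

## Appendix C. Regular technologies and the case of two goods

We use the fact that minimizing a submodular function over some of its variables, on a product of lattices, preserves submodularity (Topkis 1998, section 2.7). In particular, let $G$ be convex, submodular and Lipschitz on a box $B$. For large $M$, the function
$$p\mapsto\min_{p'\in B}\Big\{G(p')+M\sum_i|p_i-p_i'|\Big\}\tag{C.1}$$
is a Lipschitz element of $\mathcal S_n$ that agrees with $G$ on $B$.

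*Proof of proposition 1.* Classes 1 and 3 are contained in $\mathcal S_n$, and the members of class 2 extend from $B$ by (C.1). So a law is nonnegative on all three classes.

Conversely, suppose that $L(G)<0$ for some $G\in\mathcal S_n$. Apply (C.1), mollify, and add a small positive multiple of $(n+1)\sum_ip_i^2-(\sum_ip_i)^2$. This gives a counterexample in class 1. Approximating it in $C^2(B)$ by a rational polynomial gives a counterexample in class 2.

Now assume that $L$ vanishes on affine functions, and take a counterexample $G$ in class 1. After adding a linear function, its gradients on the support of $L$ lie in some box $[0,M]^n$. Its conjugate $G^*$ is finite everywhere. Let $c$ equal $G^*-G^*(0)$ on $[0,M]^n$ and $+\infty$ elsewhere. Then
$$c^*(p)=G^*(0)+\inf_{p'}\Big\{G(p')+M\sum_i(p_i-p_i')^+\Big\}.$$
This function is submodular, so $c$ is exchangeable. It equals $G+G^*(0)$ on the support of $L$, so it is a counterexample in class 3. ∎

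*Proof of proposition 2.* Let the prices be $p^t=(x_t,z_t)$, for $t=1,\dots,N$. We claim that numbers $g_t$ are the values at these prices of some $G\in\mathcal S_2$ if and only if the following holds. There are reals $\eta_1,\dots,\eta_N$ and a function $\Phi$ on the finite grid $\{x_t\}\times\{\eta_s\}$ such that:

- $\Phi$ is concave in its first argument;
- $\Phi$ is supermodular;
- $g_t=\max_s\{\eta_sz_t-\Phi(x_t,\eta_s)\}$ for every $t$.

Given $G$, let $\eta_t$ be the second component of a subgradient at $p^t$. Put
$$\Phi(x,\eta)=\sup_z\{\eta z-G(x,z)\}.$$
This is finite on the grid, by the subgradient inequalities. It is concave in $x$. It is supermodular because the maximand is supermodular in $(x,\eta,z)$. The third condition holds, with the maximum attained at $s=t$.

Conversely, extend $\Phi$ bilinearly on each cell of the grid. This preserves the first two conditions. Let
$$G(x,z)=\max_\eta\{\eta z-\Phi(x,\eta)\},$$
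where $\eta$ ranges over the convex hull of the $\eta_s$. This function is convex and Lipschitz on a box containing the prices, and $G(p^t)=g_t$. Its right derivative in $z$ is the largest maximizer $\eta$, which is nonincreasing in $x$ by Topkis' theorem. So $G$ is submodular, and (C.1) extends it to an element of $\mathcal S_2$. This proves the claim.

By the claim, the existence of $G\in\mathcal S_2$ with $\sum_ta_tG(p^t)<0$ is a first-order sentence over the reals. Tarski's theorem decides it. ∎
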